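# Density Estimation for Nonlinear ICA by Wavelets: Minimax Rate and a Statistical Query Barrier in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a fixed number $d$ of independent sources with $s$-Hölder densities, mixed by an unknown $r$-Hölder diffeomorphism of the torus, $r>1$. We find the minimax $L_2$ rate for the observed density. A polynomial time wavelet estimator attains, up to an arbitrarily small loss in the exponent, the slower of this rate and $n^{-s/(2s+D)}$, where $D=\frac12+\frac{2d-1}{2r}$. For $r\ge 2+\frac1{d-1}$, the exponent $s/(2s+D)$ cannot be improved by any procedure that sees the data only through $\exp(n^{o(1)})$ adaptively chosen U-statistics of order $n^{o(1)}$, each known to within two standard deviations. In this query model, which includes the minimization of a wavelet contrast, the minimax rate can be out of reach with as few as three sources.

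## 1. Introduction

Blind source separation asks for the signals that entered an unknown device, given only its output. Independent component analysis (ICA) answers the question when the inputs are independent and the device is linear (Comon, 1994). With a nonlinear device, the same hypothesis gives a model of densities that is widely used under the name of normalizing flows (Dinh et al., 2015).

In this model one observes $n$ independent copies of $X=g(S)$, where $g$ is a diffeomorphism with inverse $h$, and $S$ has independent components with densities $f^1,\dots,f^d$. The density of $X$ is

$$p(x)=|\det Dh(x)|\,f^1(h^1(x))\cdots f^d(h^d(x)).\tag{1}$$

The map $h$ is in general not identifiable (Hyvärinen and Pajunen, 1999), although irregularities of the sources can carry information about it (Barin-Pacela et al., 2024; Manring and Huang, 2026). Two questions make sense in any case: how well $p$ can be estimated, and how nearly independent the components can be made.

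In the linear case, Samarov and Tsybakov (2004) estimated $p$ at the one-dimensional rate. Barbedor (2005, 2006) proposed to minimize a contrast that compares the wavelet projections of a joint density and of the product of its marginals. This contrast is evaluated in time linear in $n$, but the experiments of Barbedor (2005, Table 3) show the descent stalling when the resolution is too fine. For a matrix of fixed size, a grid search removes the difficulty at polynomial cost. For a nonlinear $h$ the grid is exponentially large, and one may ask whether any efficient search reaches the statistically optimal resolution.

In this paper the sources have regularity $s>0$, the mixing has regularity $r>1$, and all functions are periodic. The results involve two exponents,

$$\kappa_0=\min\Big\{\frac{s}{2s+1},\ \frac{s}{2s+d/r},\ \frac{r-1}{2(r-1)+d}\Big\},\qquad \kappa_1=\frac{s}{2s+D},\quad D=\frac12+\frac{2d-1}{2r}.\tag{2}$$

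We first check that the minimax rate is $n^{-\kappa_0}$ (Proposition 3.1). We then prove the two main results. Every exponent below $\min(\kappa_0,\kappa_1)$ is attained in polynomial time (Proposition 4.1). For $r\ge2+1/(d-1)$, no exponent above $\kappa_1$ is attained by a procedure that evaluates $\exp(n^{o(1)})$ statistics of order $n^{o(1)}$, each to within its sampling error (Proposition 5.1). When $\kappa_1<\kappa_0$, the same barrier holds for contrast minimization (Proposition 6.1).

For instance, take three sources with $s=1/2$ and $r=3$. An error $\epsilon$ then costs $\epsilon^{-4}$ observations by exhaustive search, and $\epsilon^{-14/3+o(1)}$ observations for the best such procedure.

The number $D$ has a simple origin. At resolution $\eta$, the map $h$ can be replaced by a polynomial on a cell of side $\ell=\eta^{1/r}$. The cell holds about $n\ell^d$ observations, and shows $\ell/\eta$ oscillations of a source, of amplitude $\eta^s$. A quadratic statistic notices them when $n\ell^d\eta^{2s}\ge\sqrt{\ell/\eta}$, that is, when $n\eta^{2s+D}\ge1$. Our estimator uses such statistics to find the distant cells that show the same piece of a source, and pools them. Below the threshold many cells have to be aligned at once, and we construct a mixing, random at many scales, for which the queries fail to do this.

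Proposition 3.1 follows the pattern known for composite functions (Juditsky et al., 2009; Baraud and Birgé, 2014; Schmidt-Hieber, 2020) and for transport maps (Wang and Marzouk, 2022). The estimator borrows from nonlocal means (Buades et al., 2005), from warped wavelet bases (Le Pennec and Mallat, 2005) and from the estimation of quadratic functionals (Bickel and Ritov, 1988).

The query model combines statistical queries (Kearns, 1998; Feldman et al., 2017) with low degree polynomials (Hopkins, 2018). The passage from moments of inner products to queries follows Brennan et al. (2021). Barriers in such models are known for linear problems of growing dimension (Diakonikolas et al., 2017; Auddy and Yuan, 2023) and for graphons (Luo and Gao, 2024). We know of no earlier one for density estimation under smoothness constraints in fixed dimension.

The lower bound is unconditional within the query model, but it is not a statement about all polynomial time algorithms. For $r<2+1/(d-1)$ we prove a weaker bound, and the best exponent for query procedures is left open. The estimators use the parameters of the class.

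## 2. Notations

Constants $c,C>0$ may change from line to line. They depend on $d,r,s,M$ and on the accuracy $\delta$ required of an exponent, but not on $n$ or $p$. Throughout, $d\ge2$, $m=d-1$ and $n$ is large. For a random variable $V$ we write $\|V\|_{(\tau)}=(E|V|^\tau)^{1/\tau}$.

- *The model*

We work on the unit cube with periodic boundary, $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. For $s=k+\gamma$, with $k$ an integer and $0<\gamma\le1$, the $C^s$ norm is the maximum of the sup norms of the derivatives of order at most $k$ and of the $\gamma$-Hölder constants of those of order $k$. For noninteger $s$ this is the Besov space $B_{s\infty\infty}$.

Fix $M\ge2$. Let $\mathcal F$ be the set of densities on $\mathbb T$ with $C^s$ norm at most $M$. Let $\mathcal H$ be the set of diffeomorphisms $h$ of $\mathbb T^d$ such that the entries of $Dh$ and $D(h^{-1})$ have $C^{r-1}$ norm at most $M$. The model $\mathcal P$ is the set of densities (1) with $h\in\mathcal H$ and $f^i\in\mathcal F$. These densities are uniformly bounded, and they may vanish.

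- *Wavelets*

We denote by $\varphi_{jk},\psi_{jk}$ a periodized Daubechies basis of $L_2(\mathbb T)$, of class $C^1$, with $\psi$ orthogonal to polynomials of degree at most $\max(r,s)$. The coefficients of a function are $\alpha_{jk},\beta_{jk}$, and $P_j$ is the projection on the span of the $\varphi_{jk}$. We use the standard bounds

$$|\beta_{jk}(f)|\le C2^{-j(\gamma+1/2)}\|f\|_{C^\gamma},\qquad\|f-P_jf\|_\infty\le C2^{-j\gamma}\|f\|_{C^\gamma},\qquad0<\gamma\le\max(r,s).\tag{3}$$

In the first one the norm may be taken on the support of $\psi_{jk}$ (Härdle et al., 1998).

Running time counts arithmetic operations and evaluations of $\varphi$, $\psi$ and one fixed window function. "Polynomial" means polynomial in $n$, with a degree depending on $d,r,s,M,\delta$.

- *Query procedures*

A *query of order $q$* is a statistic $T(X_1,\dots,X_n)$ that is a finite sum of bounded measurable functions, each depending on at most $q$ observations. U-statistics and Von Mises statistics with bounded kernels are examples. The empirical wavelet contrast, at any resolution and for any demixing map, is a query of order $2d$.

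A number $v$ is a *legal answer* to $T$ under $p$ if

$$|v-E_pT|\le2\,\mathrm{sd}_p(T),$$

where the mean and the standard deviation refer to a sample of size $n$ from $p$.

An *$(N,q)$-procedure* asks at most $N$ queries of order at most $q$, each chosen in view of the earlier answers, and returns a function $\hat p$. It may be randomized, and its computations are unrestricted. It *has error at most $\rho$* if, for every $p\in\mathcal P$ and every rule giving legal answers, $\|\hat p-p\|_2\le\rho$ with probability at least $1/2$.

## 3. Minimax rate

The three terms of $\kappa_0$ come respectively from the sources, from the position of the level sets of $h$, and from the Jacobian.

**Proposition 3.1 (minimax rate)**

*For $d\ge2$, $s>0$ and $r>1$,*

$$c\,n^{-2\kappa_0}\le\inf_{\hat p}\sup_{p\in\mathcal P}E_p\|\hat p-p\|_2^2\le C\,n^{-2\kappa_0},$$

*where the infimum is over all estimators. The upper bound is attained by an estimator with values in $\mathcal P$.*

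**Proof**

Two members of $\mathcal P$ satisfy

$$\|p-\tilde p\|_\infty\le C\Big(\max_i\|f^i-\tilde f^i\|_\infty+\|h-\tilde h\|_\infty^{\min(s,1)}+\|Dh-D\tilde h\|_\infty\Big).$$

A ball of $C^\gamma$ in dimension $d$ has $\epsilon$-entropy at most $C\epsilon^{-d/\gamma}$ in the sup norm (Kolmogorov and Tikhomirov, 1959). Since $d/r<d/(r-1)$, the entropy of $\mathcal P$ is at most $C(\epsilon^{-1/s}+\epsilon^{-d/(rs)}+\epsilon^{-d/(r-1)})$. For $\epsilon=n^{-\kappa_0}$ this is at most $Cn\epsilon^2$.

Apply Lemma 7.1 of the Appendix to a maximal $\epsilon$-separated subset of $\mathcal P$ in $L_2$, using the empirical means of the test functions $\omega$. These functions have variance at most $C$ and sup norm at most $C/\epsilon$. By Bernstein's inequality, an empirical mean errs by more than $x\epsilon$ with probability at most $2\exp(-cxn\epsilon^2)$, for $x\ge1$. By a union bound, the largest error has second moment at most $C\epsilon^2$. This gives the upper bound.

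For the lower bound we use Assouad's lemma in the following form (Tsybakov, 2009, Chapter 2). Suppose that $\mathcal P$ contains densities $p_0+\sum_{l\le J}\theta_lw_l\ge1/2$, $\theta\in\{0,1\}^J$, where the $w_l$ have disjoint supports and $\|w_l\|_2^2\asymp1/n$. Then the minimax quadratic risk is at least $cJ/n$. We give three such families, with $b$ a small constant.

First, take $h$ equal to the identity and uniform sources. Add to $f^1$ smooth bumps of mean zero, width $\eta$ and height $b\eta^s$. Here $J=1/\eta$ and $\eta^{2s+1}\asymp1/n$.

Next, take uniform sources, a smooth bump $\omega$ inside the unit cube, and

$$h(x)=\Big(x^1+b\ell^r\sum_l\theta_l\,\omega\big((x-x_l)/\ell\big),\,x^2,\dots,x^d\Big),$$

where $x_l$ runs over a grid of mesh $\ell$. Then $w_l=b\ell^{r-1}(\partial_1\omega)((x-x_l)/\ell)$, so $J=\ell^{-d}$ and $\ell^{2(r-1)+d}\asymp1/n$.

The middle term of $\kappa_0$ matters only if $rs<r-1$. In that case keep the same maps $h$, and take $f^1(t)=1+b\eta^s\cos(2\pi t/\eta)$ with $1/\eta=\lfloor\ell^{-r}\rfloor$. On the $l$-th cell, with $\omega_l=\pi b(\ell^r/\eta)\,\omega((x-x_l)/\ell)$,

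$$w_l=-2b\eta^s\sin(\omega_l)\sin(2\pi x^1/\eta+\omega_l)+O(\ell^{r-1}).$$

Since $\eta=o(\ell)$ and $\ell^{r-1}=o(\eta^s)$, one has $\|w_l\|_2^2\asymp\ell^{2rs+d}$. We choose $\ell^{2rs+d}\asymp1/n$.

The three values of $J/n$ give the three terms of $\kappa_0$. ∎

## 4. Risk upper bound in polynomial time

**Proposition 4.1 (polynomial time estimator)**

*Let $d\ge2$, $s>0$, $r>1$, $\delta>0$ and $\kappa=\min(\kappa_0,\kappa_1)$.*

*(a) There is a polynomial time procedure, asking queries of order at most two in three rounds, that has error at most $Cn^{-\kappa+\delta}$.*

*(b) There is an estimator, computable from the sample in polynomial time, such that $\sup_{p\in\mathcal P}E_p\|\hat p-p\|_2^2\le Cn^{-2\kappa+2\delta}$.*

The estimator does not search for $h$ globally, and its value need not lie in $\mathcal P$. It first builds a list that contains every short piece of every source density. It then assembles these pieces cell by cell.

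### Choice of resolutions

Since $d/r<D<d$, one has

$$1/\kappa=2+\max\{1/s,\ D/s,\ d/(r-1)\}.$$

If $s>r-1$, we may replace $s$ by $r-1$, enlarging $M$, without changing $\kappa$. So assume $s\le r-1$.

Fix a small $\delta_0>0$ and define $\epsilon$ by $n=\epsilon^{-1/\kappa-d\delta_0}$. It is enough to reach the error $C\epsilon\sqrt{\log n}$.

Let $B$ be the largest power of two not exceeding $\epsilon^{-\delta_0}$. Let $[x]$ be the largest integer power of $B$ not exceeding $x$. Put

$$\lambda_*=\min\big(\epsilon^{1/(r-1)},\epsilon^{1/(rs)}\big),\qquad\lambda(\eta)=(\epsilon\,\eta^{1-s})^{1/r},\qquad\ell_*=[\lambda_*]=2^{-j_*}.$$

A level $j\ge j_*$ is *active* if $\eta=2^{-j}\ge\epsilon^{1/s}$. We give it the size $\ell_j=[\lambda(\eta)]$.

For $\epsilon^{1/s}\le\eta\le\lambda_*$ one has $\lambda_*\le\lambda(\eta)\le\eta^{1/r}$. Indeed $\lambda(\eta)^r$ is at least $\epsilon^{1/s}$ when $s\le1$, and at least $\epsilon$ when $s>1$. Hence the sizes $\ell_j$ tend to zero and take a bounded number of distinct values. At an active level, $\ell=\ell_j$ satisfies

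$$\eta\le\ell_*\le\ell,\qquad\ell^r\le\eta,\qquad\ell^r\eta^{s-1}\le\epsilon,\qquad\eta^{r-1}\le\epsilon.\tag{4}$$

We also have

$$n\epsilon^2\ge\ell_*^{-d},\qquad n\epsilon^2\ge\eta^{-1},\qquad n\epsilon^2\ge\eta^{-1/2}\ell^{1/2-d}.\tag{5}$$

The first two inequalities follow from $n\epsilon^2\ge B^d\max(\epsilon^{-1/s},\epsilon^{-D/s},\lambda_*^{-d})$. For the third, note that $\eta^{-1/2}\lambda(\eta)^{1/2-d}$ is monotone in $\eta$. It equals $\epsilon^{-D/s}$ at $\eta=\epsilon^{1/s}$, and it is at most $\lambda_*^{-d}$ at $\eta=\lambda_*$.

### Warped patches

Rounding will mean rounding to a multiple of $n^{-A}$, with $A$ a large constant.

A *chart* consists of a rounded point $x_0$ and a polynomial map $\phi$ of $x-x_0$, of degree less than $r$, with values in $\mathbb R\times\mathbb R^m$. We write $\phi=(\phi^1,\bar\phi)$. Its coefficients are rounded and bounded by a large constant $C_0$, and $\|D\phi(x_0)^{-1}\|\le C_0$.

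A *patch* $\pi$ of size $\ell$ is a chart together with a rounded weight $\gamma\in[0,2]$. Its *ball* is $\{|x-x_0|\le C_1\ell\}$, with $C_1$ another large constant. There are polynomially many patches.

Let $w\ge0$ be smooth and supported in $[-1,1]^m$, with integer translates that sum to one. Fix an active level $j$ and a dyadic interval $I$ of length $\ell=\ell_j$. Define a vector with $\ell/\eta$ coordinates by

$$\Psi_\pi(x)=\gamma\,\ell^{-m}\,w\big(\bar\phi(x)/\ell\big)\,\Big(\psi_{jk}\big(\phi^1(x)\big)\Big)_{k2^{-j}\in I}$$

on the ball of $\pi$, and by $0$ elsewhere. On the ball, $\phi$ is injective and its Jacobian is bounded below. A change of variable and the orthonormality of the $\psi_{jk}$ give, for every patch and every vector $v$,

$$E_p\langle v,\Psi_\pi(X)\rangle^2\le C\ell^{-m}|v|^2.\tag{6}$$

Fix a representation (1) of $p$, and one of the sources, which we place first. Write $S=(S^1,\bar S)$ and $h=(h^1,\bar h)$. For $y_0$ on the grid of mesh $\ell$ in $\mathbb T^m$, let

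$$\mu(y_0)=\ell^{-m}E\,w\big((\bar S-y_0)/\ell\big).$$

These numbers have average $1$ and are at most $M^m$. So at least $c\ell^{-m}$ of them are at least $1/2$.

To each such $y_0$ we attach a *true patch* for this source and for $I$. With $t_I$ the centre of $I$, it is obtained by rounding the point $g(t_I,y_0)$ to get $x_0$, then rounding the Taylor polynomial of $(h^1,\bar h-y_0)$ at $x_0$ and the weight $1/\mu(y_0)$. Since $g$ is bi-Lipschitz, the centres of these true patches are $c\ell$-separated.

**Lemma 4.1 (bias of a true patch)**

*Let $\beta_I=(\beta_{jk}(f^1))_{k2^{-j}\in I}$. Every true patch satisfies $|E_p\Psi_\pi(X)-\beta_I|^2\le C\ell\epsilon^2$.*

**Proof**

On the preimage of the ball, write $\phi(g(t,y))=(t,y-y_0)+e(t,y)$, with $e=(e^1,\bar e)$. By Taylor's formula, $e$ is bounded in $C^r$, and its derivatives of order $l<r$ are $O(\ell^{r-l})$. It follows that $e/\ell$ is bounded in $C^{r-1}$. For $C_1$ large, the functions integrated below are supported inside this preimage, in a cube of side $C\ell$.

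Fix $y$ and $k$, and put

$$\Theta(t)=t+e^1(t,y),\qquad W(t)=w\Big(\frac{y-y_0+\bar e(t,y)}\ell\Big),\qquad W_0=w\Big(\frac{y-y_0}\ell\Big).$$

We claim that

$$\Big|\int\big(\psi_{jk}(\Theta(t))W(t)-\psi_{jk}(t)W_0\big)f^1(t)\,dt\Big|\le C\eta^{1/2}\epsilon.\tag{7}$$

As $|e|\le C\ell^r\le C\eta$, the integrand lives on an interval of length $C\eta$. There $f^1=P+R$, where $P$ is a Taylor polynomial and $|R|\le C\eta^s$.

The difference in parentheses is at most $C\eta^{-1/2}\ell^r/\eta$. So $R$ contributes at most $C\eta^{1/2}\ell^r\eta^{s-1}$.

As for $P$, one has $\int\psi_{jk}P=0$. The remaining integral $\int\psi_{jk}(\Theta)WP$ is a wavelet coefficient of the function $((WP)\circ\Theta^{-1})\,(\Theta^{-1})'$, which is bounded in $C^{r-1}$. By (3) it is at most $C\eta^{1/2}\eta^{r-1}$. Now (7) follows from (4).

Multiply (7) by $\gamma\ell^{-m}$ and integrate over $|y-y_0|\le C\ell$ against the bounded density of $\bar S$. Coordinate $k$ of $E_p\Psi_\pi$ is then $\gamma\mu(y_0)\beta_{jk}+O(\eta^{1/2}\epsilon)$, and $\gamma\mu(y_0)=1+O(n^{-A})$. It remains to sum the squared errors over the $\ell/\eta$ coordinates. ∎

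### Matching and pooling

The following two rounds are carried out for every active $j$ and every dyadic interval $I$ of length $\ell_j$.

*First round.* For each pair of patches $\pi,\pi'$, put $Z=\Psi_\pi-\Psi_{\pi'}$ and ask the query

$$T=\frac1{n(n-1)}\sum_{i\ne i'}\langle Z(X_i),Z(X_{i'})\rangle.$$

Say that $\pi'$ *matches* $\pi$ if the answer is at most $C_2\ell\epsilon^2$.

*Second round.* For each $\pi$, choose greedily a maximal family of matching patches with disjoint balls. Let $\bar\Psi_\pi$ be the average of their vectors $\Psi_{\pi'}$, or $0$ if the family is empty. Ask for the empirical mean of each coordinate of $\bar\Psi_\pi$, and call the answers $\hat\beta_{jk}(\pi)$.

**Lemma 4.2 (pooled coefficients)**

*If $C_2$ is large enough, the answers are legal and $\pi$ is a true patch for $f^i$ and $I$, then*

$$\sum_{k2^{-j}\in I}\big(\hat\beta_{jk}(\pi)-\beta_{jk}(f^i)\big)^2\le C\ell\epsilon^2.$$

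**Proof**

Let $\Delta=|EZ|$ and let $\Sigma$ be the covariance matrix of $Z$. Then $ET=\Delta^2$, and by (6),

$$\operatorname{Var}T=\frac4n\langle\Sigma\,EZ,EZ\rangle+\frac{2\operatorname{tr}\Sigma^2}{n(n-1)}\le C\frac{\Delta^2}{n\ell^m}+C\frac{\ell/\eta}{n^2\ell^{2m}}.$$

The third inequality in (5) gives $2\,\mathrm{sd}(T)\le\Delta^2/2+C\ell\epsilon^2$. By Lemma 4.1, all the true patches for $f^i$ and $I$ therefore match $\pi$ when $C_2$ is large. Conversely, every matching patch, true or not, has $\Delta^2\le C\ell\epsilon^2$. Hence $|E\bar\Psi_\pi-\beta_I|^2\le C\ell\epsilon^2$.

By maximality, the ball of each of these true patches meets a chosen ball, and a chosen ball meets a bounded number of them. So at least $c\ell^{-m}$ patches are chosen. Their balls being disjoint, (6) shows that each coordinate of $\bar\Psi_\pi(X)$ has variance at most $C$.

The answers thus add a squared error of at most $C\ell/(\eta n)$, which is at most $C\ell\epsilon^2$ by (5). ∎

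**Proof of Proposition 4.1**

For each source $i$, each size, and each dyadic interval $I$ of that size, fix one true patch $\pi_I$. Consider the function

$$\sum_k\tilde\alpha_k\varphi_{j_*k}+\sum_{I}\ \sum_{j:\,\ell_j=|I|}\ \sum_{k2^{-j}\in I}\hat\beta_{jk}(\pi_I)\psi_{jk},\tag{8}$$

where $j$ is active and the $\tilde\alpha_k$ are the rounded scaling coefficients of $f^i$. Let $\tilde f^i$ be this function truncated to $[0,M]$. There are $O(\log n)$ active levels, so Lemma 4.2 and (3) give

$$\|\tilde f^i-f^i\|_2^2\le C\epsilon^2\log n.\tag{9}$$

The procedure does not know $\tilde f^i$. However, on an interval of length $C\ell_*$, only a bounded number of terms $\tilde\alpha_k$ and of pairs $(I,\pi_I)$ contribute to (8), because the number of sizes is bounded.

Call *profile* any truncated sum of the form (8) with that bounded number of terms, with arbitrary rounded coefficients $|\tilde\alpha_k|\le C$ and arbitrary pairs $(I,\pi)$. There are polynomially many profiles. On each interval of length $C\ell_*$, the function $\tilde f^i$ agrees with one of them.

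Divide $\mathbb T^d$ into cubes $Q$ of side $\ell_*$. The *candidates* on $Q$ are the functions $|\det D\phi|\prod_iF^i(\phi^i)$, where $\phi=(\phi^1,\dots,\phi^d)$ is a chart based in $Q$ and the $F^i$ are profiles.

Let $\phi_Q$ be the rounded Taylor polynomial of $h$ at a rounded point of $Q$. On $Q$ one has $|\phi_Q-h|^{\min(s,1)}+|D\phi_Q-Dh|\le C\epsilon$, by the definition of $\lambda_*$. The candidate $p_Q=|\det D\phi_Q|\prod_i\tilde f^i(\phi_Q^i)$ therefore satisfies

$$\|p_Q-p\|_{L_2(Q)}^2\le C\epsilon^2|Q|+C\sum_i\int_{\phi_Q(Q)}|\tilde f^i-f^i|^2(z^i)\,dz.$$

The sets $\phi_Q(Q)$ lie within $C\ell_*^r$ of the disjoint sets $h(Q)$, so they have bounded overlap. By (9), the sum over $Q$ is at most $C\epsilon^2\log n$.

In the *third round*, select a candidate on each $Q$ by Lemma 7.1. Each test function has unit $L_2$ norm, so a legal answer for its empirical mean errs by at most $C/\sqrt n$. The resulting function satisfies

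$$\|\hat p-p\|_2^2\le C\epsilon^2\log n+C\ell_*^{-d}/n\le C\epsilon^2\log n.$$

The candidates have polynomial Lipschitz constants. We may thus replace them beforehand by step functions on a polynomially fine grid, at a cost $\epsilon$, and all integrals become finite sums. This proves (a).

For (b), give a fresh third of the sample to each round, and split it into $C\log n$ blocks of size $n'$. Run the procedure designed for the sample size $n'$, and answer each query by the median of its values on the blocks. By Chebyshev's inequality, a block gives a legal answer with probability at least $3/4$. Given the earlier rounds, a round has polynomially many fixed queries. So by Hoeffding's inequality all answers are legal with probability at least $1-1/n$. Since $\hat p$ is bounded, (b) follows from (a) applied with $\delta/2$. ∎

## 5. Risk lower bound for query procedures

Put $D'=\min(D,d/2)$ and $\kappa'=s/(2s+D')$. One has $\kappa'=\kappa_1$ exactly when $r\ge2+1/(d-1)$.

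**Proposition 5.1 (query barrier)**

*Let $d\ge2$, $s>0$ and $r>1$. For every $\delta>0$ there is $c_0>0$ such that, for $n$ large, no $(\exp(n^{c_0}),n^{c_0})$-procedure has error at most $n^{-\kappa'-\delta}$.*

We construct a random density $1+u$ in $\mathcal P$ such that $u$ is nearly orthogonal to any fixed bounded function, with very high probability. The mixing preserves volume, so that its Jacobian reveals nothing.

### A mixing that is random at many scales

Write $x=(t,y)\in\mathbb T\times\mathbb T^m$. Fix an integer $G$, on which constants may now depend, and let $B\ge8$ be a power of two. Put $L_\nu=B^{-\nu}$ and $\ell=L_G$. Let $\eta$ be the power of two such that $\ell^r/(2B)<\eta\le\ell^r/B$.

The intervals of generation $1$ are all the dyadic intervals of length $L_1$. Those of generation $\nu+1$ are the dyadic intervals of length $L_{\nu+1}$ that lie in the middle quarter of an interval of generation $\nu$.

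A *cell* of generation $\nu\le G$ is a pair $(I,Q)$, where $I$ is an interval of that generation and $Q\subset\mathbb T^m$ is a dyadic cube of side $L_\nu$. The centres are denoted by $t_I$ and $y_Q$. Cells of generation $G$ are called *terminal*. A terminal cell has one ancestor in each generation, the last being itself.

Each cell receives an independent vector $\theta_{IQ}=(\theta^0,\bar\theta)\in[-1,1]\times[-1,1]^m$, whose coordinates are independent with a fixed $C^\infty$ density.

Let $\rho$ be smooth, equal to $1$ on $[-\frac12,\frac12]^m$ and supported in $(-1,1)^m$. Let $\Pi_\theta(z)$ be the primitive of $\theta^0+\bar\theta\cdot z$ in the variable $z^1$ that vanishes at $z^1=0$. For $I$ of generation $\nu$, and with $b$ a small constant, put

$$H_I(y)=b\,L_\nu^{r+1}\sum_Q(\rho\,\Pi_{\theta_{IQ}})\Big(\frac{y-y_Q}{L_\nu}\Big),\qquad\xi_I=\frac{\partial H_I}{\partial y^1}.$$

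The contribution of $(I,Q)$ to $\xi_I$ vanishes outside the concentric cube $2Q$. On $Q$ it equals

$$bL_\nu^r\,\theta^0+bL_\nu^{r-1}\,\bar\theta\cdot(y-y_Q).\tag{10}$$

Let $\chi$ be smooth, equal to $1$ on $[-\frac14,\frac14]$ and supported in $(-\frac12,\frac12)$. Put $H=\sum_I\chi((t-t_I)/L_\nu)H_I(y)$, the sum being over generation $\nu$. Let $g_\nu$ be the flow at time one of the vector field $(\partial_{y^1}H,-\partial_tH,0,\dots,0)$. This field is divergence free, so $g_\nu$ preserves volume.

In the variable $x/L_\nu$, the field and its derivatives of each fixed order are $O(bL_\nu^{r-1})$. The same then holds for its flow minus the identity. Scaling back, the derivatives of order $l$ of $g_\nu^{\pm1}-\mathrm{id}$ are $O(bL_\nu^{r-l})$, whence $\|g_\nu^{\pm1}-\mathrm{id}\|_{C^r}\le Cb$. For $b$ small, the inverse $h$ of

$$g=g_1\circ\cdots\circ g_G$$

therefore belongs to $\mathcal H$.

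Where $|t-t_I|\le L_\nu/4$, the field equals $(\xi_I(y),0)$. For $b$ small, the total displacement due to generations $\nu,\dots,G$ is less than $L_\nu/8$. So if $t$ lies in the middle quarter of an interval $I$ of generation $G$,

$$g(t,y)=(t+\Xi_I(y),y),\qquad\Xi_I=\sum_{J\supseteq I}\xi_J.\tag{11}$$

We turn to the sources. Let $\zeta$ be the derivative of order $N_0\ge G(r+2d)$ of a smooth function supported in $(0,1)$, normalized by $\|\zeta\|_\infty=1$. Put $\zeta_k(t)=\zeta(t/\eta-k)$. For $I$ of generation $G$, write $k\in I$ when $[k\eta,(k+1)\eta]$ lies in the middle quarter of $I$.

With independent uniform signs $\sigma_k$ and $a=c\eta^s$, let

$$f^1=1+a\sum_I\sum_{k\in I}\sigma_k\zeta_k,\qquad f^2=\dots=f^d=1.$$

These densities are in $\mathcal F$ for $c$ small. By (11), the mixed density is $p=1+u$, with

$$u(t,y)=a\sum_I\sum_{k\in I}\sigma_k\,\zeta_k\big(t-\Xi_I(y)\big).$$

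Since $u=(f^1-1)\circ h^1$ and $h$ preserves volume,

$$|u|\le a,\qquad\int u=0,\qquad\|u\|_2^2=4^{-G}\|\zeta\|_2^2\,a^2.\tag{12}$$

### Correlation with a fixed function

Fix a measurable function $F$ on $\mathbb T^d$ with $|F|\le1$. For a terminal cell $z=(I,Q)$ and $k\in I$, put

$$c_{kQ}=\int_Q\int\zeta_k(t)\,F(t+\Xi_I(y),y)\,dt\,dy,\qquad W_z=\frac1{\eta\,\ell^{2d-1}}\sum_{k\in I}c_{kQ}^2.$$

Since $|c_{kQ}|\le\eta\ell^m$, one has $W_z\le1$. The next lemma shows that the random slope supplied by an ancestor of a coarser generation makes $W_z$ small on average.

**Lemma 5.1 (effect of one random slope)**

*Let $(J,R)$ be the ancestor of generation $\nu$ of a terminal cell $z$. The conditional expectation of $W_z$, given all the vectors $\theta$ except $\theta_{JR}$, is at most $C(\ell/L_\nu)^{(r-1)m}$.*

**Proof**

Let $z=(I,Q)$ and take $y_Q$ as the origin. By (10), on $Q$ one has $\Xi_I(y)=\Xi^*(y)+v_0+v\cdot y$, where $\Xi^*$ does not depend on $\theta_{JR}$, and

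$$v=bL_\nu^{r-1}\bar\theta,\qquad\frac{v_0}{bL_\nu^r}=\theta^0-\frac{\bar\theta\cdot y_R}{L_\nu}.$$

The pair $(v_0/(bL_\nu^r),v)$ is bounded, and its density is at most $CL_\nu^{-(r-1)m}$. As $\eta/\ell\le\ell^{r-1}$, it is enough to prove that for each fixed $v_0$,

$$\int_{|v|\le C}W_z\,dv\le C(\eta/\ell)^m.\tag{13}$$

Let $\tilde F(t,y)=F(t+v_0+\Xi^*(y),y)$ for $y\in Q$ and $|t-t_I|\le C\ell$, and let $\tilde F=0$ elsewhere in $\mathbb R^d$. Then $c_{kQ}=\int\zeta_kU_v$, where $U_v(t)=\int\tilde F(t+v\cdot y,y)\,dy$.

The Fourier transform of $U_v$ at $\omega$ is that of $\tilde F$ at $(\omega,-\omega v)$. A change of variable and Plancherel's identity give

$$\iint|\omega|^m|\hat U_v(\omega)|^2\,d\omega\,dv=C\|\tilde F\|_2^2\le C\ell^d.\tag{14}$$

Now let $\Lambda=\sum_k\lambda_k\zeta_k$ with $\sum_k\lambda_k^2=1$. The $\zeta_k$ have disjoint supports, and so have their compactly supported primitives of order $m$. Thus $\int|\hat\Lambda|^2\le C\eta$ and $\int|\omega|^{-2m}|\hat\Lambda|^2\le C\eta^{1+2m}$. By the Cauchy–Schwarz inequality, $\int|\omega|^{-m}|\hat\Lambda|^2\le C\eta^d$.

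Taking the supremum of $(\int\Lambda U_v)^2$ over $\lambda$, we obtain

$$\sum_{k\in I}c_{kQ}^2\le C\eta^d\int|\omega|^m|\hat U_v(\omega)|^2\,d\omega.$$

By (14), the integral in (13) is at most $C\eta^d\ell^d/(\eta\ell^{2d-1})=C(\eta/\ell)^m$. ∎

We now control all the cells together. The successive conditioning below is in the spirit of the local nondeterminism of Berman (1973).

**Lemma 5.2 (moments of the total energy)**

*For every integer $\tau\ge1$, one has $\big\|\sum_{k,Q}c_{kQ}^2\big\|_{(\tau)}\le C\tau B^{2d}\eta^{2D'}$.*

**Proof**

Say that a cell $(J,R)$ *touches* the terminal cell $(I,Q)$ if $I\subseteq J$ and $Q\subseteq3R$. The variable $W_z$ depends only on the vectors $\theta$ of the cells that touch $z$. There are at most $3^m$ such cells in each generation.

Fix terminal cells $z_1,\dots,z_l$ with $0\le l<\tau$, and put $Y=W_{z_1}\cdots W_{z_l}$. Call a cell *free* if it touches none of them.

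At most $3^m\tau$ terminal cells have no free ancestor, and for these we use $W_z\le1$. For any other terminal cell $z$, let $\nu$ be the first generation in which its ancestor is free. The variable $Y$ does not depend on the vector $\theta$ of that ancestor, so Lem. 5.1 gives

$$E[YW_z]\le C(\ell/L_\nu)^{(r-1)m}EY.$$

The number of cells $z$ with a given $\nu$ is at most

$$3^m\tau(L_{\nu-1}/\ell)^d=3^m\tau B^d(L_\nu/\ell)^d.$$

For $\nu\ge2$ this holds because the ancestor of generation $\nu-1$ is not free. For $\nu=1$ it holds because there are at most $\ell^{-d}$ terminal cells. Summing over $z$,

$$E\Big[Y\sum_zW_z\Big]\le C\tau B^d\,\ell^{-(d-(r-1)m)_+}\,EY.$$

By induction on $l$, this yields $\|\sum_zW_z\|_{(\tau)}\le C\tau B^d\ell^{-(d-(r-1)m)_+}$.

Multiplying by $\eta\ell^{2d-1}$ gives the bound $C\tau B^d\eta\,\ell^{\min(2d-1,\,rm)}$. Finally, $\ell^r\le2B\eta$ and $1+\min(2d-1,rm)/r=2D'\le d$. ∎

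**Lemma 5.3 (moments of the correlation)**

*For every integer $\tau\ge1$, one has $\|\langle u,F\rangle\|_{(2\tau)}\le C\tau^{3/2}B^d\,a\,\eta^{D'}$, with $C$ independent of $\tau$ and $F$.*

**Proof**

One has $\langle u,F\rangle=a\sum_zV_z$, where $V_z=\sum_{k\in I}\sigma_kc_{kQ}$ for $z=(I,Q)$ terminal. Split the cubes $Q$ into $2^m$ classes according to the parities of their indices. It suffices to treat the sum over one class.

Let $\mathcal B$ be generated by all the random parameters except the constants $\theta_z^0$ of the terminal cells of that class. Within a class, $2Q$ meets no cube other than $Q$. So given $\mathcal B$, each $V_z$ depends on its own $\theta_z^0$ only, and the $V_z$ are conditionally independent.

Their conditional means are negligible. By (10), $\theta_z^0$ translates $\zeta_k$ by $b\ell^r\theta_z^0$. Integrating by parts $N_0$ times against the smooth density of $\theta^0_z$, we see that the average of these translates has $L_1$ norm at most $C\eta(\eta/\ell^r)^{N_0}$. Hence $|E(c_{kQ}\mid\mathcal B)|\le C\eta\ell^mB^{-N_0}$, and

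$$\sum_z|E(V_z\mid\mathcal B)|\le CB^{-N_0}\le C(\eta\ell^{2d-1})^{1/2}\le CB^d\eta^{D'}.$$

Let $\sigma'_z$ be new independent signs. Symmetrization, applied conditionally on $\mathcal B$, gives

$$\Big\|\sum_z\big(V_z-E(V_z\mid\mathcal B)\big)\Big\|_{(2\tau)}\le2\,\Big\|\sum_{z=(I,Q)}\ \sum_{k\in I}\sigma'_z\sigma_kc_{kQ}\Big\|_{(2\tau)}.$$

Given the vectors $\theta$, the last sum is a polynomial of degree two in independent signs. For such a polynomial the norm of order $2\tau$ is at most $2\tau-1$ times the norm of order two (Bonami, 1970). The right side is therefore at most $4\tau\|\sum c_{kQ}^2\|_{(\tau)}^{1/2}$, and Lemma 5.2 applies. ∎

**Proof of Proposition 5.1**

We may assume that $\delta<\kappa'$ and $(1+\delta)\kappa'<1/2$. For a given $G$, choose $B$ so that

$$\eta\asymp n^{-(1+\delta)/(2s+D')},\qquad\text{hence}\quad a\asymp n^{-(1+\delta)\kappa'}.$$

Since $B\le\eta^{-1/G}$, we can fix $G$ so large that $B^d\le Cn^{\delta/2}$.

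Let $u'$ be an independent copy of $u$. Lemma 5.3, applied conditionally on $u'$ with $F=u'/a$, gives for all integers $\tau\ge1$

$$n\,\|\langle u,u'\rangle\|_{(2\tau)}\le C\tau^{3/2}n^{-\delta/2}.\tag{15}$$

Put $c_0=\delta/10$ and $q=\tau=\lceil n^{c_0}\rceil$. Then $aq\to0$. By (15), the number $\Gamma=nq\|\langle u,u'\rangle\|_{(2q\tau)}$ is at most $Cn^{4c_0-\delta/2}$, which also tends to zero.

Run the procedure, answering each query $T$ by its mean $E_0T$ under the uniform density. The queries and the output $\hat p$ of this run are independent of $u$. By Lemma 7.2 of the Appendix, all its answers are legal under $1+u$, except with probability at most $\exp(n^{c_0})(64\Gamma)^\tau=o(1)$.

By (12) and (15), and since $na^2\to\infty$, one has $\|u-u'\|_2\ge\|u\|_2$ with probability $1-o(1)$. A fixed function that is at distance less than $\|u\|_2/2$ from $1+u$ with probability $\pi$ is that close to both $1+u$ and $1+u'$ with probability $\pi^2$. So $\pi=o(1)$, uniformly in the function. With probability $1-o(1)$, therefore,

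$$\|\hat p-(1+u)\|_2\ge\|u\|_2/2>n^{-\kappa'-\delta}.$$

For $p=1+u$, consider the rule that answers $E_0T$ when this is legal, and $E_pT$ otherwise. On average over $u$, the procedure succeeds against this rule with probability $o(1)$. So for some $u$ it succeeds with probability less than $1/2$. ∎

**Corollary 5.1 (when the minimax rate can be reached)**

*Let $r\ge2+1/(d-1)$, which holds for every $d\ge2$ when $r\ge3$.*

*If $r<2d-1$ and $s<(r-1)D/d$, then $\kappa_1<\kappa_0$. Every exponent below $\kappa_1$ is then attained in polynomial time with queries of order at most two, and no exponent above $\kappa_1$ is attained by $(\exp(n^{o(1)}),n^{o(1)})$-procedures.*

*In all other cases, every exponent below the minimax exponent $\kappa_0$ is attained in polynomial time.*

**Proof**

Since $D>d/r$, the inequality $\kappa_1<\kappa_0$ is equivalent to $D>1$ and $D/s>d/(r-1)$. Apply Propositions 4.1 and 5.1. ∎

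| $d$ | no structure, $s/(2s+d)$ | efficient queries, $\kappa_1$ | minimax, $\kappa_0$ |
|---|---|---|---|
| 2 | 1/6 | 1/4 | 1/4 |
| 3 | 1/8 | 3/14 | 1/4 |
| 6 | 1/14 | 3/20 | 1/6 |

*Table 1. Exponents for $s=1/2$ and $r=3$.*

*Remark*

The lower bound also applies to binary regression on a composite function. Take $X$ uniform and $Y=\pm1$ with $E(Y\mid X)=u(X)=(f^1-1)(h^1(X))$. The density of $(X,Y)$ with respect to the uniform law is $1+yu(x)$. The inner products in (15) are unchanged, and so is the proof. For $s\le1$, $d\ge3$ and $2<r<2d-1$, one has $D'>\max(1,d/r)$. Such query procedures therefore miss the usual rate $n^{-s/(2s+\max(1,d/r))}$ of these compositions (Baraud and Birgé, 2014; Schmidt-Hieber, 2020).

## 6. Contrast minimization

For $\tilde h\in\mathcal H$, let $p_{\tilde h}$ be the density of $\tilde h(X)$, with marginals $p_{\tilde h}^{\star i}$. The residual dependence left by $\tilde h$ is

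$$K(\tilde h,p)=\big\|p_{\tilde h}-p_{\tilde h}^{\star1}\cdots p_{\tilde h}^{\star d}\big\|_2.$$

Its square is the limit at fine resolution of the wavelet contrast of Barbedor (2005). For $p\in\mathcal P$ its minimum over $\mathcal H$ is zero. We now ask a procedure to return a map $\hat h\in\mathcal H$, and we measure its error by $K(\hat h,p)$.

**Proposition 6.1 (attainable values of the contrast)**

*(a) There is an estimator $\hat h\in\mathcal H$ with $\sup_{p\in\mathcal P}E_pK(\hat h,p)^2\le Cn^{-2\kappa_0}$.*

*(b) Assume that $r\ge2+1/(d-1)$ and $\kappa_1<\kappa_0$, and let $\delta>0$. Some procedure with polynomially many queries of order at most two has error at most $Cn^{-\kappa_1+\delta}$. For some $c_1>0$ and $n$ large, no $(\exp(n^{c_1}),n^{c_1})$-procedure has error at most $n^{-\kappa_1-\delta}$.*

**Proof**

Let $\hat p\in\mathcal P$ have parameters $\hat h$ and $\hat f^i$. By a change of variable, $\|p_{\hat h}-\prod_i\hat f^i\|_2\le C\|p-\hat p\|_2$. On the torus, taking a marginal does not increase the $L_2$ norm, and all the marginals involved are bounded. Hence $K(\hat h,p)\le C\|p-\hat p\|_2$.

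This proves (a), by Proposition 3.1. It also proves the first part of (b), once the output of Proposition 4.1 is replaced by a nearly closest member of $\mathcal P$, which needs no query.

For the second part, suppose that a procedure returns $\hat h$. The inequality $\kappa_1<\kappa_0$ implies $s<r-1$. So $p_{\hat h}$ and its marginals are bounded in $C^s$.

Take $2^j\asymp n^{1/(2s+1)}$ and ask for the $d2^j$ empirical means of the functions $\varphi_{jk}\circ\hat h^i$. By (3), the answers give estimates $\hat f^i$ of the marginals with $L_2$ error at most $Cn^{-s/(2s+1)}$. We truncate these estimates so that they are bounded. Inserting $\hat h$ and the $\hat f^i$ in (1) gives a function $\hat p$ with

$$\|\hat p-p\|_2\le CK(\hat h,p)+Cn^{-s/(2s+1)}.$$

Since $\kappa_1<s/(2s+1)$, an error $K(\hat h,p)\le n^{-\kappa_1-\delta}$ would contradict Proposition 5.1, applied with a smaller $\delta$. ∎

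The lower bound in (b) covers any choice of wavelet, of resolutions and of descent method, as long as the contrast values are trusted only to within their sampling error. The upper bound in (b) counts queries only. We do not know whether the projection on $\mathcal P$, and so the map $\hat h$, can be computed in polynomial time.

## 7. Appendix

The first lemma is the $L_2$ form of the selection rule of Yatracos (1985).

**Lemma 7.1 (selection from a list)**

*Let $p_1,\dots,p_N$ be distinct elements of $L_2$, and put $\omega_{ll'}=(p_l-p_{l'})/\|p_l-p_{l'}\|_2$ for $l\ne l'$. Suppose that $|v_{ll'}-\langle p,\omega_{ll'}\rangle|\le\rho$ for all $l\ne l'$. If $\hat p$ minimizes $\max_{l\ne l'}|\langle\hat p,\omega_{ll'}\rangle-v_{ll'}|$ over the list, then*

$$\|\hat p-p\|_2\le3\min_l\|p_l-p\|_2+2\rho.$$

**Proof**

Let $p^*$ be the member of the list closest to $p$. The criterion is at most $\|p^*-p\|_2+\rho$ at $p^*$, hence also at $\hat p$. Using the test function of the pair $(\hat p,p^*)$, we get $\|\hat p-p^*\|_2\le2\|p^*-p\|_2+2\rho$. The triangle inequality concludes. ∎

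The second lemma uses tensor powers as in Brennan et al. (2021). A lower bound on the variance is also needed, because legality refers to the true density.

**Lemma 7.2 (legality of the null answer)**

*Let $P_0$ be a probability measure. Let $u$ be a random function with $|u|\le a$ and $\int u\,dP_0=0$, and let $u'$ be an independent copy. Let $q,\tau\ge1$ be integers such that $aq\le1/4$ and*

$$\Gamma=nq\,\|\langle u,u'\rangle\|_{(2q\tau)}\le1/4,$$

*the inner product being that of $L_2(P_0)$. Then for every fixed query $T$ of order at most $q$, its mean $E_0T$ under $P_0$ is a legal answer under $(1+u)P_0$, except with probability at most $(64\Gamma)^\tau$.*

**Proof**

The claim is trivial if $T$ is almost surely constant under $P_0$. Otherwise assume that $E_0T=0$ and $E_0T^2=1$. The Hoeffding decomposition under $P_0$ reads $T=\sum_ST_S$, over the subsets $S$ of $\{1,\dots,n\}$ with $1\le|S|\le q$, and $\sum_S\|T_S\|_2^2=1$.

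Fix $u$, and let $Y_1,\dots,Y_n$ be a sample from $P_0$. Independently for each $i$, let $X_i=Y_i$ with probability $1-a$, and otherwise draw $X_i$ from $(1+u/a)P_0$. The $X_i$ form a sample from $(1+u)P_0$. Since $T_S$ has mean zero in each of its variables,

$$E\big(T(X)\mid Y\big)=\sum_S\sum_{R\subseteq S}(1-a)^{|S|-|R|}\int T_S(Y_{S\setminus R},x_R)\prod_{i\in R}u(x_i)\,dP_0(x_i).\tag{16}$$

The terms with $R=\emptyset$ form a centred function of norm at least $(1-a)^q\ge3/4$.

The terms with a given $R$ of size $l\ge1$ can be written $A_Ru^{\otimes l}$, where $A_R$ is an integral operator that does not depend on $u$. By orthogonality of the $T_S$, its squared Hilbert–Schmidt norm is at most $\sum_{S\supseteq R}\|T_S\|_2^2$. So $A_l=\sum_{|R|=l}A_R$ satisfies

$$\|A_l\|_{HS}^2\le\binom nl\binom ql\le(nq)^l.$$

Let $\Omega$ be the kernel of $A_l^*A_l$, so that $\|\Omega\|_2\le\|A_l\|_{HS}^2$. Averaging over $u$ and using the Cauchy–Schwarz inequality,

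$$E\|A_lu^{\otimes l}\|_2^{2\tau}=\big\langle\Omega^{\otimes\tau},E\,u^{\otimes2l\tau}\big\rangle\le(nq)^{l\tau}\big(E\langle u,u'\rangle^{2l\tau}\big)^{1/2}\le\Gamma^{l\tau}.$$

The variable $\Delta=\sum_{l=1}^q\|A_lu^{\otimes l}\|_2$ therefore has $\|\Delta\|_{(2\tau)}\le\sum_l\Gamma^{l/2}\le2\sqrt\Gamma$. By Markov's inequality, $\Delta\le1/4$ except with probability at most $(64\Gamma)^\tau$.

When $\Delta\le1/4$, formula (16) gives $|ET(X)|\le1/4$ and

$$\mathrm{sd}\,T(X)\ge\mathrm{sd}\,E\big(T(X)\mid Y\big)\ge3/4-1/4=1/2.$$

So the answer $0$ is legal. ∎
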